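# How Long Must a Hill Plot Miss?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drees, de Haan and Resnick judge a Hill plot by the time it spends in a narrow strip around the true value. We ask how much can be gained by plotting other statistics. The $i$th point may be any scale invariant function of the $i+1$ largest observations, tuned to the width of the strip. For iid Pareto data, the limiting probability that the Hill plot misses for a long time decays exponentially. We show that the exponent can be doubled on the traditional axis and multiplied by any factor below four on the logarithmic axis, and that neither factor can be exceeded. For the traditional axis we also find the best miss probability, up to a polynomial factor in its exponent, over a second order class with known parameters.

## 1. Introduction

The heaviness of a tail is usually read off a graph. Let $X_1,\dots,X_n$ be positive iid variables whose tail $1-F$ is regularly varying with index $-1/\gamma$, and let $X_{(1)}\ge\dots\ge X_{(n)}$ be the order statistics. The Hill estimators are

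$$H_{i,n}=\frac1i\sum_{j=1}^i Z_j,\qquad Z_j:=j\log\frac{X_{(j)}}{X_{(j+1)}} .$$

The Hill plot displays them against $i$, and the altHill plot against $\log i$. Drees, de Haan and Resnick (2000) compare the two displays by their occupation times of a shrinking strip around $\gamma$. In closing, they suggest that occupation times might also help to improve the estimates. We determine how far such an improvement can go, as measured by the risk of a long miss.

A *threshold plot* is an array $T=(T_{i,n})_{1\le i<n}$ of positive statistics such that $T_{i,n}$ is a function of $Z_1,\dots,Z_i$. Equivalently, $T_{i,n}$ is a scale invariant function of the $i+1$ largest observations. This restriction makes a plot useful for tails, since no point is affected by a failure of the model below its own threshold.

Fix a real sequence $k=k_n$ with $k\to\infty$ and $k/n\to0$, and put $\delta=k^{-1/2}$. Plots may depend on this sequence. The set of misses is

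$$\mathcal M=\{i<n:\ |\log(T_{i,n}/\gamma)|>\delta\}.$$

To first order, this is the strip of Drees, de Haan and Resnick with their $\epsilon$ equal to $\gamma$. On the logarithmic axis, a set $A$ of indices has length $\ell(A)=\sum_{i\in A}\log(1+1/i)$. Define

$$N^{\rm lin}=\#\mathcal M,\qquad \log(1+N^{\rm alt})=\ell(\mathcal M).\tag{1.1}$$

On either axis, the misses take up as much room as the first $N$ indices. The fractions of the two displays spent outside the strip are $N^{\rm lin}/(n-1)$ and $\log(1+N^{\rm alt})/\log n$. Clearly $N^{\rm alt}\le N^{\rm lin}$.

For Pareto data, Drees, de Haan and Resnick show that the number of misses of the Hill plot, divided by $k$, converges in law to $\int_0^\infty1\{|W(t)|>t\}\,dt$. Here and below $W$ is a standard Brownian motion.

Existing results suggest that this cannot be improved. The $Z_j$ are then iid exponential, and $H_{i,n}$ is the maximum likelihood estimator. In the work closest to ours, Hjort and Fenstad (1992) obtain the same limit for asymptotically linear estimator sequences. They show that within this class maximum likelihood has stochastically the fewest misses in the limit. See Hjort and Fenstad (1995) and Grønneberg and Hjort (2011) for refinements and extensions. For a single threshold, Gösgens, van Parys and Zwart (2026) prove that a rescaled Hill estimator has optimal large deviations among scale invariant estimators. The minimax bounds of Hall and Welsh (1984), Drees (2001) and Carpentier and Kim (2015) also concern single estimates.

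Nevertheless, the Hill plot is not optimal as a whole. Its errors persist, so one unlucky stretch of data causes a long run of misses. A plot can insure against this by keeping track of the levels it has already occupied. Section 2 gives the exact value of this insurance on each axis, and Section 3 contains the proofs.

## 2. Results

Let $P_\gamma$ denote sampling from the Pareto law $1-F(x)=x^{-1/\gamma}$, $x\ge1$. For $\bullet\in\{{\rm lin},{\rm alt}\}$, put

$$\Pi_T^\bullet(x)=\limsup_{n\to\infty}\ \sup_{\gamma>0}P_\gamma\{N^\bullet\ge xk\},\qquad
c^\bullet(T)=\liminf_{x\to\infty}\frac{-\log\Pi^\bullet_T(x)}{x}.$$

The Hill plot sets the benchmark.

**Proposition 1.** $c^{\rm lin}(H)=c^{\rm alt}(H)=1/2$.

Our plot for the traditional axis has a short definition. Put $m_i=\delta^{-1}\log H_{i,n}$ and $\lambda_i=i$, and define recursively

$$a_i=\min\Big\{y\in\delta\mathbb Z:\ \#\{j<i:a_j>y\}\ge \frac i2+\lambda_i(m_i-y)\Big\},\qquad T_{i,n}=e^{\delta a_i}.\tag{2.1}$$

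We call this the *quota plot*. It moves to the lowest level above which it has already spent its quota of time.

**Theorem 1.** *The quota plot satisfies*

$$\Pi^{\rm lin}_T(x)\le3e^{-x},\qquad x>0.\tag{2.2}$$

*Every threshold plot satisfies*

$$\limsup_{x\to\infty}e^x\,\Pi_T^{\rm lin}(x)\ge\tfrac14 .\tag{2.3}$$

*In particular, $\max_Tc^{\rm lin}(T)=1$.*

More can be gained on the logarithmic axis.

**Theorem 2.** *Every threshold plot satisfies $c^{\rm alt}(T)\le2$. For each $c<2$ there is a threshold plot with $c^{\rm alt}(T)\ge c$.*

DISCUSSION:

(1) The constructions use no randomization and do not depend on $x$. They depend on the width $\delta$, and so fall outside the class of Hjort and Fenstad. The gain concerns the probability of a long miss. We claim no gain in its mean length.

(2) A better plot must differ from the Hill plot by a fixed fraction of the width. Suppose $|\log(T_{i,n}/H_{i,n})|\le\nu\delta$ for all $i$. Proposition 1, with $k/(1+\nu)^2$ in place of $k$, then bounds both exponents of $T$ by $(1+\nu)^2/2$.

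(3) The two constants have different origins. On the traditional axis, a plot undecided between two adjacent strips can share its time between them, which doubles the time needed to accumulate a given number of misses. On the logarithmic axis, the obstruction is a data set which favours many adjacent strips in succession, each for much longer than the last.

We next allow bias. Fix $B>0$ and $\rho<0$. Let $\mathcal F$ consist of all $F$ for which $U(t)=F^\leftarrow(1-1/t)$ has the form

$$U(t)=C\exp\int_1^t\frac{\gamma(s)}s\,ds,\qquad |\log(\gamma(s)/\gamma)|\le Bs^\rho\quad(s\ge1),$$

for some $C,\gamma>0$. This is a von Mises class of the kind used by Boucheron and Thomas (2015). As in Drees, de Haan and Resnick, we let the strip shrink at the rate which balances bias and standard deviation:

$$k^{1/2}B(n/k)^\rho\to b\in(0,\infty).\tag{2.4}$$

Put

$$h(t)=(1-bt^{-\rho})_+,\qquad K(t)=\int_0^th(s)\,ds,\qquad V(t)=\int_0^th(s)^2\,ds .$$

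Thus $h$ vanishes from $\tau=b^{1/\rho}$ onwards. Let $\Phi$ be the standard normal distribution function.

**Theorem 3.** *Assume (2.4). For every threshold plot and every $x>0$,*

$$\liminf_{n\to\infty}\ \sup_{F\in\mathcal F}P_F\{N^{\rm lin}\ge xk\}\ge1-\Phi\big(\sqrt{V(2x)}\big).\tag{2.5}$$

*There is a threshold plot, depending on $b$ and $\rho$, such that for every $x>0$,*

$$\limsup_{n\to\infty}\ \sup_{F\in\mathcal F}P_F\{N^{\rm lin}\ge xk\}\le3e^{-V(2x)/2}.\tag{2.6}$$

DISCUSSION:

(1) The two bounds differ by a factor $O(1+\sqrt{V(2x)})$. They are most informative for small $b$, that is, for a strip which is wide relative to the bias, since $V$ increases to $2\rho^2\tau/((1-\rho)(1-2\rho))$.

(2) The plot is again (2.1), now with

$$m_i=\frac1\delta\log\frac{\sum_{j\le i}h(j/k)Z_j}{\sum_{j\le i}h(j/k)},\qquad \lambda_i=\frac{kK(i/k)}{h(i/k)^2}.\tag{2.7}$$

The recursion is used for $i<\tau k$, and afterwards we set $a_i=m_i$. The average in (2.7) is a kernel estimator of the type introduced by Csörgő, Deheuvels and Mason (1985). For a single level $y$, the quota rule is related to the triangular sequential test of Anderson (1960).

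## 3. Proofs

Write $\theta=\delta^{-1}\log\gamma$, so that $e^{\delta a}$ misses exactly when $|a-\theta|>1$. Put $\kappa(u)=e^u-1-u$. Under $P_\gamma$, Rényi's representation gives $Z_i=\gamma\xi_i$ with iid standard exponential $\xi_i$. The process $W_n(t)=\delta\sum_{i\le kt}(\xi_i-1)$ converges weakly to $W$.

The means $\bar\xi_i$ form a reverse martingale. Doob's inequality and the Chernoff bound therefore give

$$P\Big\{\sup_{i\ge r}|\log\bar\xi_i|>u\Big\}\le e^{-r\kappa(u)}+e^{-r\kappa(-u)}.$$

Hence, for $w,x>0$,

$$\limsup_nP\Big\{\sup_{i\ge xk}|\log\bar\xi_i|>w\delta\Big\}\le2e^{-w^2x/2}.\tag{3.1}$$

**Proof of Proposition 1.** By (3.1), $c^{\rm alt}(H)\ge c^{\rm lin}(H)\ge1/2$.

For the converse, fix $\epsilon>0$. The density of $\log\bar\xi_i$ is at most $i^ie^{-i}/\Gamma(i)\le\sqrt{i/2\pi}$. So the hits among $i\le sk$ have expected $\ell$-length at most $\sum_{i\le sk}\delta i^{-1/2}\le2\sqrt s$. Fix $s$ so small that, for large $n$, with probability at least $1/4$ this length is at most $\epsilon$ and also $W_n(s)>3s$.

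Put $x'=xe^{2\epsilon}$. The event that $W_n(t)-W_n(s)>t-2s$ throughout $[s,x']$ is independent of the preceding one. Its probability tends to

$$P\Big\{\inf_{t\le x'-s}(W(t)-t)>-s\Big\}=e^{-x'/2+o(x)},\qquad x\to\infty,$$

by the inverse Gaussian first passage law.

On both events, $\bar\xi_i>1+\delta(1+s/x')>e^\delta$ for all $sk<i\le x'k$, once $n$ is large. Then $\log(1+N^{\rm alt})\ge\log(x'k)-\epsilon$, and so $N^{\rm alt}\ge xk$. Thus $c^{\rm alt}(H)\le e^{2\epsilon}/2$. ∎

The quota rule controls the time spent on both sides of every level.

**Lemma 1.** *Define $a_i$ by (2.1), where the $m_i$ are arbitrary reals and the $\lambda_i$ are nondecreasing with $\lambda_i\ge i$. For every real $y$,*

$$a_i>y\ \Longrightarrow\ \#\{j\le i:a_j>y\}\le \tfrac i2+\lambda_i(m_i-y+\delta)+1,\tag{3.2}$$

$$a_i<y\ \Longrightarrow\ \#\{j\le i:a_j<y\}\le \tfrac i2+\lambda_i(y-m_i)+\delta^{-1}.\tag{3.3}$$

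*Proof.* Put $G_i(y)=i/2+\lambda_i(m_i-y)$. If $a_i>y$, the condition in (2.1) fails at the largest grid point not exceeding $y$. This gives (3.2).

The condition holds at $a_i$ and fails at $a_i-\delta$. Subtracting gives $\#\{j<i:a_j=a_i\}<\lambda_i\delta$. Apply this at the last visit to each grid point. It follows that no value occurs more than $\lambda_i\delta+1$ times among $a_1,\dots,a_i$. For $y>a_i$ we obtain

$$\#\{j\le i:a_j<y\}\le i-G_i(a_i)+\frac{y-a_i}\delta(\lambda_i\delta+1)=i-G_i(y)+\frac{y-a_i}\delta .$$

This proves (3.3) if $y-a_i\le1$. Otherwise $G_i(y)\le G_i(a_i)-\lambda_i<0$, so the right side of (3.3) exceeds $i$. ∎

**Proof of (2.2) and (2.6).** We treat the Pareto case by setting $h\equiv1$, $K(t)=V(t)=t$ and $\tau=\infty$.

In that case, $G_i(a_i)\le i$ and $G_i(a_i-\delta)>0$ give $|a_i-m_i|\le1/2+\delta$. By (3.1), a miss beyond $Mk$ has limiting probability at most $2e^{-M/18}$. We may thus count only indices up to $Mk$ and let $M\to\infty$ at the end. In the second order case take $M=\tau$. The quantities $m_i$, $K$, $V$ and $W_n^h$ below are constant beyond that point.

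For $F\in\mathcal F$, write $X_{(i)}=U(e^{E_i})$ with $E_i=\sum_{j=i}^n\xi_j/j$. Then

$$Z_i=\int_0^{\xi_i}\gamma\big(e^{E_{i+1}+u/i}\big)\,du .\tag{3.4}$$

The $e^{-E_i}$ are uniform order statistics, so $\max_{i\le Ck}|ne^{-E_i}-i|=o_P(k)$ for each fixed $C$. By (2.4),

$$\max_{i\le Ck}\big|\delta^{-1}Be^{\rho E_i}-b(i/k)^{-\rho}\big|=o_P(1).\tag{3.5}$$

Consequently $|Z_i/\gamma-\xi_i|\le\delta\,(1-h(i/k)+o_P(1))\,\xi_i$, uniformly in $i\le\tau k$ and in $F$.

Put $W_n^h(t)=\delta\sum_{j\le kt}h(j/k)(\xi_j-1)$. This process converges weakly to $W(V(t))$. Fix $\epsilon>0$. Summing the last bound with weights $h(j/k)$ and linearizing the logarithm in (2.7) gives

$$|K(t)(m_i-\theta)-W_n^h(t)|\le K(t)-V(t)+o_P(1),\tag{3.6}$$

uniformly in $F$ and in the indices under consideration with $t=i/k\ge\epsilon$. In the Pareto case, (3.6) follows directly from $Z_j=\gamma\xi_j$.

Let $ku_+$ and $ku_-$ be the numbers of misses above and below the strip. Suppose $u_+\ge\epsilon$, and let $i=kt$ be the last miss above, so that $t\ge\epsilon$. If $t<\tau$, apply (3.2) with $y=\theta+1$ and multiply by $h(t)^2/k$. Together with (3.6), this gives

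$$h(t)^2(u_+-t/2)\le K(t)(m_i-\theta-1)+o(1)\le W_n^h(t)-V(t)+o_P(1).$$

The same holds if $t\ge\tau$, because then $h(t)=0$ and $m_i=a_i>\theta+1$. Since $V$ is concave with derivative $h^2$,

$$\tfrac12V(2u_+)\le\tfrac12V(t)+h(t)^2(u_+-t/2)\le W_n^h(t)-\tfrac12V(t)+o_P(1).$$

If $u_+<\epsilon$, the left side is at most $\epsilon$. Treat $u_-$ in the same way, using (3.3). As $V$ is subadditive,

$$\tfrac12V\big(2(u_++u_-)\big)\le\sum_\pm\ \sup_{t\le M}\big(\pm W_n^h(t)-\tfrac12V(t)\big)+2\epsilon+o_P(1).$$

By weak convergence, and because $\epsilon$ is arbitrary, it remains to show that $S_\pm=\sup_{t\ge0}(\pm W(t)-t/2)$ satisfy

$$P\{S_++S_->z\}\le3e^{-z}.\tag{3.7}$$

Consider

$$Y(t)=\exp\Big(\sup_{s\le t}(W(s)-s/2)\Big)\,e^{-W(t)-t/2}.$$

By Girsanov's theorem, $EY(t)=E\exp\sup_{s\le t}(W(s)-3s/2)\le3/2$, since the supremum over all $s$ is exponential with rate 3. The process $Y$ is the product of a positive nondecreasing adapted process and a positive martingale, so it is a submartingale. Hence $P\{\sup Y>e^z\}\le\frac32e^{-z}$. If $S_++S_->z$, then $\sup Y>e^z$ either for $W$ or for $-W$. This proves (3.7). ∎

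**Proof of (2.3).** Let $\gamma_\pm=1/(1\mp\delta)$. Their strips are disjoint, because $\log(\gamma_+/\gamma_-)>2\delta$. Fix $M$ and put $r=\lfloor Mk\rfloor$.

Set $e_i=1$ if $T_{i,n}$ lies in the strip around $\gamma_+$, and $e_i=-1$ otherwise. Let $kv_\pm=\#\{i\le r:e_i=\mp1\}$. Then $N^{\rm lin}\ge kv_\pm$ under $P_{\gamma_\pm}$.

Work under $P_1$, where $Z_i=\xi_i$, and put

$$D_i=\sum_{j\le i}\big(\delta(Z_j-1)-\delta^2e_j/2\big).$$

Then $v_\pm=r/(2k)\mp W_n(M)\pm D_r$. The likelihood ratio of $(Z_1,\dots,Z_r)$ under $P_{\gamma_\pm}$ with respect to $P_1$ is $\exp(\pm W_n(M)-M/2+o(1))$, where the $o(1)$ is deterministic. With $\phi(d)=e^{|d|}-|d|$, it follows that

$$E_{\gamma_+}e^{v_+}+E_{\gamma_-}e^{v_-}=(1+o(1))E_1\big(e^{D_r}+e^{-D_r}\big)\ge(1+o(1))E_1\phi(D_r).\tag{3.8}$$

The function $\phi$ is $C^2$, with $\phi''(d)=e^{|d|}$ and $\phi''-|\phi'|=1$. Given $Z_1,\dots,Z_{i-1}$, the increment $\Delta=D_i-D_{i-1}$ satisfies

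$$|E\Delta|\le\delta^2/2,\qquad E\Delta^2=\delta^2+O(\delta^3),\qquad E|\Delta|^3e^{|\Delta|}=O(\delta^3).$$

Taylor's formula therefore yields

$$E_1\phi(D_i)-E_1\phi(D_{i-1})\ge\delta^2/2-O(\delta^3)\,E_1e^{|D_{i-1}|}.$$

The last expectation is bounded uniformly in $i\le r$ and large $n$, because $|D_i|\le|W_n(i/k)|+M/2$. Summing gives $E_1\phi(D_r)\ge1+M/2-o(1)$.

On the other hand, $v_\pm\le M$. By Fatou's lemma, the left side of (3.8) has upper limit at most $2+2\int_0^Me^x\Pi_T^{\rm lin}(x)\,dx$. So this integral is at least $M/4-1/2$ for every $M$. This proves (2.3) and completes Theorem 1. ∎

**Proof of (2.5).** We use two distributions which differ only in the tail, in the manner of Hall and Welsh (1984). Put $\delta'=\delta+\delta^2$, and define $F_\pm\in\mathcal F$ by

$$\gamma_\pm(s)=\exp\big(\pm(\delta'-Bs^\rho)_+\big).$$

Their indices are $e^{\pm\delta'}$, so their strips lie strictly on opposite sides of 1.

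Let $r=\lceil2xk\rceil$, and let $A$ be the event that at least half of $T_{1,n},\dots,T_{r,n}$ exceed 1. There are at least $xk$ misses on $A$ under $F_-$, and on $A^c$ under $F_+$. The supremum in (2.5) is thus at least $(1-d_n)/2$, where $d_n$ is the total variation distance between the two laws of $(Z_1,\dots,Z_r)$.

Compare each law with that of independent exponentials with means $\mu_i=e^{\pm\delta h(i/k)}$. By (3.4), the conditional density of $Z_i$ given $E_{i+1}$, evaluated at $Z_i$, is $e^{-\xi_i}/\gamma_\pm(e^{E_i})$. Fubini's theorem gives $EZ_i=E\gamma_\pm(e^{E_i})$.

Condition on $E_{r+1}$ and apply the chain rule in the order $i=r,\dots,1$. The Kullback–Leibler divergence from the product law is at most

$$\sum_{i\le r}E\,\kappa\big(\log(\gamma_\pm(e^{E_i})/\mu_i)\big).$$

The arguments of $\kappa$ are bounded by $2\delta$, and by (3.5) they are uniformly $o_P(\delta)$. So the sum tends to zero.

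The log likelihood ratio of the two product laws is asymptotically normal under each, with mean $\pm2V(2x)$ and variance $4V(2x)$. Hence $(1-d_n)/2\to1-\Phi(\sqrt{V(2x)})$. This completes Theorem 3. ∎

For the logarithmic axis we give every level $y$ an allowance $\Psi_t(y)$ of misses up to time $t$. Part (c) of the next lemma says that two disjoint strips never require more time than is available.

**Lemma 2.** *Let $w>0$, and let $f$ be a step function on $(0,\infty)$ with finitely many steps in each bounded interval. Put*

$$\bar f_t=\frac1t\int_0^tf,\qquad \sigma_t^2=\frac1t\Big(1+\int_0^t\frac{(f-\bar f_t)^2}{4w^2}\Big),\qquad \alpha_t(y)=1-\frac{|\bar f_t-y|}{2w},$$

$$\Psi_t(y)=t\min_{0\le\lambda\le1}\big\{(1-\lambda\alpha_t(y))^2+\lambda^2\sigma_t^2\big\}.$$

*(a) We have $\Psi_t(y)=t$ if $|y-\bar f_t|\ge2w$, and always*

$$\frac t{1+t}\le\Psi_t(y)\le\min\Big\{t,\ 1+\int_0^t\frac{(f-y)^2}{4w^2}\Big\}.$$

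*(b) $\Psi_t(y)$ is nondecreasing in $t$.*

*(c) If $y_2-y_1\ge2w$, then $\Psi_t(y_1)\Psi_t(y_2)/t$ is nondecreasing in $t$.*

*Proof.* The upper bounds in (a) come from $\lambda=0$ and $\lambda=1$, and $\lambda=0$ is optimal if $\alpha_t(y)\le0$. The lower bound follows from $\alpha_t\le1$ and $\sigma_t^2\ge1/t$.

Put

$$\Gamma_t^\pm(\lambda,y)=\lambda^2+\int_0^t\Big(1-\lambda\pm\lambda\frac{f(s)-y}{2w}\Big)^2ds .$$

Splitting the integral into squared mean and variance shows that $\Psi_t(y)=\max_\pm\min_\lambda\Gamma^\pm_t(\lambda,y)$. The maximum is attained at the sign of $\bar f_t-y$. Thus $\Psi_t(y)$ is nondecreasing and locally Lipschitz in $t$, which gives (b).

For (c) it suffices to prove

$$t\,\frac d{dt}\log\Psi_t(y_1)+t\,\frac d{dt}\log\Psi_t(y_2)\ge1\tag{3.9}$$

at times $t$ where $f$ is continuous and both derivatives exist. If $\Psi_t(y_l)=t$ for some $l\in\{1,2\}$, the corresponding term equals 1, because $\Psi_s(y_l)\le s$ for all $s$. The other term is nonnegative, so (3.9) holds.

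Otherwise $\alpha_l:=\alpha_t(y_l)>0$ for $l=1,2$. This forces $y_1<\bar f_t<y_2$ and $\alpha_1+\alpha_2\le1$. The minimizers are $\lambda_l=\min\{1,\alpha_l/(\alpha_l^2+\sigma_t^2)\}$. Set

$$\beta_l=\frac1{\lambda_l}-\alpha_l=\max\Big\{1-\alpha_l,\ \frac{\sigma_t^2}{\alpha_l}\Big\},\qquad z=\frac{f(t)-\bar f_t}{2w}.$$

Then $\Psi_t(y_l)=t\lambda_l^2(\beta_l^2+\sigma_t^2)$.

For $s$ near $t$ we have $\Psi_s(y_1)\le\Gamma_s^+(\lambda_1,y_1)$ and $\Psi_s(y_2)\le\Gamma_s^-(\lambda_2,y_2)$, with equality at $s=t$. The derivatives at $t$ are therefore $\lambda_1^2(\beta_1+z)^2$ and $\lambda_2^2(\beta_2-z)^2$. The left side of (3.9) becomes

$$\frac{(\beta_1+z)^2}{\beta_1^2+\sigma_t^2}+\frac{(\beta_2-z)^2}{\beta_2^2+\sigma_t^2}\ \ge\ \frac{(\beta_1+\beta_2)^2}{\beta_1^2+\beta_2^2+2\sigma_t^2},$$

by the Cauchy–Schwarz inequality. This is at least 1, since $\beta_1\beta_2\ge\sigma_t^2(1-\alpha_2)/\alpha_1\ge\sigma_t^2$. ∎

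**Proof of Theorem 2: the construction.** Fix $\eta\in(0,1)$ and put $w=1-\eta$. Let $t_{-1}=0$ and, for $j\ge0$,

$$t_j=\eta e^{j\eta},\qquad I_j=\{i:kt_{j-1}<i\le kt_j\}.$$

For large $n$, all these blocks are nonempty. On $(t_{j-1},t_j]$, let $f$ equal $\delta^{-1}$ times the logarithm of the mean of the $Z_i$, $i\in I_j$. In the notation of Lemma 2, put

$$\psi_j(y)=\log\frac{t_j}{\Psi_{t_j}(y)},\qquad g_j(y)=\frac{(\psi_j(y)-\psi_{j-1}(y))_+}{\eta}\quad(j\ge1).$$

By that lemma, $\psi_0\le\eta$ and $0\le g_j\le1$. Moreover

$$g_j(y_1)+g_j(y_2)\le1\quad\text{whenever } y_2-y_1\ge2w.\tag{3.10}$$

Write $m=\bar f_{t_j}$. The function $g_j$ is continuous and vanishes outside $(m-2w,m+2w)$. Define a probability measure $\mu_j$ on $[m-w,m+w]$ by

$$\mu_j(-\infty,a]=\sup_{y\le a-w}g_j(y),\qquad a<m+w,$$

with the remaining mass placed at $m+w$. Then

$$\mu_j[y-w,y+w]\ge g_j(y)\qquad\text{for all }y.\tag{3.11}$$

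For $y<m$ this holds by definition. For $m\le y<m+2w$, the left side is at least $1-\sup_{y'\le y-2w}g_j(y')$, and (3.10) applies. For larger $y$ the right side is zero.

On $I_0\cup I_1$, let $T_{i,n}=H_{i,n}$. For $j\ge1$ and $i\in I_{j+1}$, let $T_{i,n}=e^{\delta a_i}$, where $a_i$ is the quantile of $\mu_j$ of order $\eta^{-1}\log(i/(kt_j))$. This is a threshold plot, since $\mu_j$ depends only on the blocks $I_0,\dots,I_j$.

Fix $J$. Quantile functions are monotone, so by (3.11) the hits in $I_{j+1}$ have $\ell$-length at least $\eta g_j(\theta)-o(1)$. The misses up to $kt_{J+1}$ therefore have $\ell$-length at most

$$\log(kt_{J+1})-\psi_J(\theta)+\psi_0(\theta)+o(1)\le\log\big(k\Psi_{t_J}(\theta)\big)+2\eta+o(1).\tag{3.12}$$

The law of $f-\theta$ does not depend on $\gamma$. By the central limit theorem, $\int_0^{t_J}(f-\theta)^2$ converges in law to $\chi^2_{J+1}$.

A later block $I_{j+1}$ contains no miss unless $|\bar f_{t_j}-\theta|>\eta$. Since $E(\log\bar\xi_r)^2=O(1/r)$, we have, uniformly in large $n$,

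$$E(\bar f_{t_j}-\theta)^2\le t_j^{-1}E\int_0^{t_j}(f-\theta)^2\le C(j+1)/t_j .$$

This is summable in $j$, so very late blocks are uniformly negligible. For finitely many $j$, the variables $\bar f_{t_j}-\theta$ converge jointly to $W(t_j)/t_j$. A miss beyond $kt_{J+1}$ thus has limiting probability at most

$$P\Big\{\sup_{t\ge t_J}|W(t)|/t\ge\eta\Big\}\le2e^{-\eta^2t_J/2}.$$

Combining this with (3.12) and Lemma 2(a), we get for every $J$

$$\Pi^{\rm alt}_T(x)\le P\big\{\chi^2_{J+1}\ge4w^2(xe^{-2\eta}-1)\big\}+2e^{-\eta^2t_J/2}.$$

Take the least $J$ with $t_J\ge x^2$, so that $J=O(\log x)$. For $0<s<1/2$ we have $P\{\chi^2_{J+1}\ge z\}\le(1-2s)^{-(J+1)/2}e^{-sz}$. It follows that $c^{\rm alt}(T)\ge2(1-\eta)^2e^{-2\eta}$, which tends to 2 as $\eta\downarrow0$. ∎

**Proof of Theorem 2: the bound.** Suppose that $c^{\rm alt}(T)>c>2$. Choose $L>2$, $0<\zeta<1$, $R>1$ and $d'$ such that

$$d:=\frac{L^2}2\sum_{r\ge1}r^2R^{1-r}<d'<c\zeta .$$

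Put $t_{-1}=0$ and $t_j=t_0R^j$, with $t_0\ge1$ to be chosen. Fix $J$ and $v\in[0,1]$, and let $\gamma_j=\exp(v+jL\delta)$. The strips around these values are disjoint.

Under an auxiliary law $Q_v$, let the $Z_i$ be independent exponentials, with mean $\gamma_j$ for $kt_{j-1}<i\le kt_j$, $0\le j\le J$. For $1\le j\le J$, define

$$A_j=\Big\{\ell\{i\le kt_j:|\log(T_{i,n}/\gamma_j)|>\delta\}\ge\log(1+\zeta kt_{j-1})\Big\}.$$

For large $t_0$, our supposition gives $\limsup_n\sup_vP_{\gamma_j}(A_j)\le e^{-c\zeta t_{j-1}}$.

Let $\Lambda_j$ be the log likelihood ratio of $(Z_i)_{i\le kt_j}$ under $Q_v$ with respect to $P_{\gamma_j}$. Its law under $Q_v$ does not depend on $v$. Its mean tends to

$$\frac{L^2}2\sum_{r=1}^jr^2(t_{j-r}-t_{j-r-1})\le d\,t_{j-1},$$

and its variance tends to twice the same limit. Split $A_j$ according to whether $\Lambda_j\le d't_{j-1}$. Chebyshev's inequality gives

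$$\limsup_n\ \sup_vQ_v(A_j)\le e^{-(c\zeta-d')t_{j-1}}+\frac{2d}{(d'-d)^2t_{j-1}} .$$

Fix $t_0$, independently of $J$, so large that these bounds sum over $j\ge1$ to less than $1/2$.

Suppose that no $A_j$ occurs. Then the plot spends $\ell$-length at least $\log(R/\zeta)-o(1)$ in each of the $J$ strips. But the indices between $kt_0$ and $kt_J$ have total length only $J\log R+o(1)$. So a length of at least $J\log(1/\zeta)-o(1)$ must come from indices $i\le kt_0$. For these indices $Q_v$ agrees with $P_{e^v}$. Put $\omega=(J+1)L\delta$ and

$$p_i=\int_0^1P_{e^v}\{0\le\log T_{i,n}-v<\omega\}\,dv .$$

This window contains all $J$ strips, so

$$\sum_{i\le kt_0}\frac{p_i}i\ge\frac J2\log\frac1\zeta-o(1).\tag{3.13}$$

We now show that the early points of a plot cannot be so accurate. Suppose $\omega^2i\le1$, and let $q=\lfloor(\omega^2i)^{-1/4}\rfloor$. For $0\le r<q$ we have $r\omega\le1$. By Pinsker's inequality, replacing $v$ by $v+r\omega$ changes the law of $(Z_1,\dots,Z_i)$ by at most $r\omega\sqrt i$ in total variation. Shifting the range of integration costs at most $r\omega$. Hence

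$$\int_0^1P_{e^v}\{r\omega\le\log T_{i,n}-v<(r+1)\omega\}\,dv\ge p_i-2r\omega\sqrt i .$$

These events are disjoint, so summing over $r$ gives $1\ge qp_i-q^2\omega\sqrt i\ge qp_i-1$. Thus $p_i\le4(\omega^2i)^{1/4}$. Using $p_i\le1$ for the remaining indices, we obtain

$$\sum_{i\le kt_0}\frac{p_i}i\le17+\log\big((J+1)^2L^2t_0\big).$$

For large $J$ this contradicts (3.13). ∎

## 4. Concluding Remark

Two questions are left open. One is the counterpart of Theorem 3 on the logarithmic axis. The other is how much of the factor four remains when a single plot must serve strips of all widths at once.
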